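\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}

\begin{document}
\begin{center}
{\LARGE Universal Pitman estimators for discretely observed processes driven by small self-similar noise, and a characterization of fractional Brownian motion\par}
\vspace{5mm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We estimate the drift parameter of a regular scalar differential equation perturbed by $\eps Z$ and observed at $n$ equidistant times in $[0,1]$. The law of $Z$ is unknown and need not be Gaussian. We assume that $Z$ is self-similar with an index in $(0,1)$, is integrable, and satisfies mild continuity and nondegeneracy conditions. We construct a single randomized estimator whose normalized error converges almost surely, however $\eps\to0$ and $n\to\infty$, to the error of the Pitman estimator for the true noise law. It attains the local minimax bound for quadratic loss when the drift is specified up to $\eps^{3/2}$. For analytic drift, and noise with stationary increments and finite variance, we prove a dichotomy. Either $Z$ is an independent random multiple of fractional Brownian motion, or the limit covariance is strictly smaller, in every direction, than the Cram\'er--Rao bound for the fractional Brownian motion with the same covariance.
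\end{abstract}

\section{Introduction}
Let $Z$ be a real c\`adl\`ag process with $Z_0=0$ on a probability space $(\Omega,\mathcal F,P)$, and let $X$ solve
\begin{equation}\label{sde}
X_t=x_0+\int_0^t b(X_s,\theta_0)\,ds+\eps Z_t\qquad(0\le t\le1).
\end{equation}
The function $b$ and the point $x_0$ are known, and $\theta_0\in\Theta\subset\R^d$ is to be estimated from $(X_{k/n})_{k=0}^n$ as $\eps\to0$ and $n\to\infty$. For a fractional Brownian motion $Z=W^H$, Nakajima, Nakamura and Shimizu \cite{NNS} showed that the error of the least squares estimator (LSE), divided by $\eps$, converges almost surely. They assume $\eps n\to\infty$ and, if $H\le\frac12$, also $\eps n^{1-H}\to0$. Their estimator makes no use of the noise law, and their argument is carried out path by path. This suggests two questions. Can an estimator that ignores the noise law be optimal for every such law at once? And is the Gaussian bound the right benchmark for fractional noise, or only a worst case?

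Earlier work on small noise falls into two groups. Least squares and trajectory fitting apply to broad classes of noises but do not aim at efficiency (see Long, Shimizu and Sun \cite{LSS}; Shimizu \cite{Shi}; Gloter and Yoshida \cite{GY1}). Likelihood and quasi-likelihood methods need a specified noise model (see Gloter and S{\o}rensen \cite{GS} and Guy, Lar\'edo and Vergu \cite{GLV} for diffusions; Nakajima and Shimizu \cite{NS} and Nakajima \cite{Nak} for fractional Brownian motion; Gloter and Yoshida \cite{GY2} for Volterra equations). Particular non-Gaussian noises are known to be more informative than Gaussian ones. Under Rosenblatt noise, for instance, different drifts give singular laws (see \v{C}oupek, K\v{r}\'i\v{z} and Maslowski \cite{CKM}). Adaptation to an unknown error law is classical for independent observations (see Stone \cite{Sto}). Here, however, the limit experiment consists of one shifted noise path. It need not be Gaussian, and its optimal estimator, that of Pitman \cite{Pit}, is in general a nonlinear functional depending on the entire law of $Z$.

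We answer both questions for regular drifts and for self-similar noises satisfying the mild conditions (N1)--(N3) below.
\begin{itemize}
\item One procedure, which uses neither $\eps$, nor the index, nor the law of $Z$, recovers Pitman's posterior distribution almost surely. If $Z$ is integrable, it also recovers Pitman's estimator (Theorem \ref{T1}). No ergodicity and no relation between $\eps$ and $n$ are needed.
\item For quadratic loss, an observer who knows the noise law and sees the whole path can do no better in the local minimax sense (Theorem \ref{T2}). For general noise this statement allows a drift misspecification of size $\eps^{3/2}$, and an example shows that some allowance is necessary.
\item Suppose that the drift is analytic. Among self-similar noises with stationary increments, unit variance and a given index, the independent random multiples of fractional Brownian motion are the only least favourable ones. For every other such noise the Gaussian Cram\'er--Rao bound is beaten in every direction (Theorem \ref{T3}).
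\end{itemize}
The convergence holds for each fixed noise law, and we claim no rate. The procedure shows what is statistically possible and is not intended for computation.

The construction rests on the fact that a smooth drift disappears when a self-similar path is magnified at the origin. The small scales of the data therefore supply nearly clean copies of the noise, and these form a stationary sequence, as in Lamperti \cite{Lam}. Conditional laws in stationary sequences can be learned universally (see Ornstein \cite{Orn} and Algoet \cite{Alg}). We adapt the recurrence scheme of Morvai, Yakowitz and Gy\"orfi \cite{MYG}, and its martingale argument, to a sequence that is never observed exactly and whose normalization is unknown. Theorem \ref{T3} is a one-path counterpart of the theorem of Kagan, Linnik and Rao \cite{KLR}, which characterizes the normal law by the optimality of the sample mean. Their proof depends on independence. Ours uses the endpoint singularity of the best linear estimator to show that the linear innovations of $Z$ form a martingale. For a different martingale characterization of fractional Brownian motion, see Mishura and Valkeila \cite{MV}.

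Section 2 contains the estimator and the theorems, Section 3 the proofs, and Section 4 examples.

\section{Main results}
Let $\xi_t(x,\vt)$ be the flow of $\dot\xi=b(\xi,\vt)$, and put
\[
t_k=\frac kn,\qquad x_t=\xi_t(x_0,\theta_0),\qquad \varphi_t=\partial_\theta b(x_t,\theta_0)\in\R^d,\qquad \Phi_t=\int_0^t\varphi_s\,ds .
\]
We write $\|\cdot\|_\infty$ for the supremum norm on $[0,1]$, and
$\omega(t,h)=\sup\{|Z_s-Z_t|:s\in[0,1],\ |s-t|\le h\}$.
Our conditions on the drift and on the noise are as follows.
\begin{itemize}
\item[(A1)] $\Theta\subset\R^d$ is open, bounded and convex, and $\theta_0\in\Theta$.
\item[(A2)] For each $\vt\in\bar\Theta\setminus\{\theta_0\}$ there is $t\in[0,1]$ with $b(x_t,\vt)\ne b(x_t,\theta_0)$.
\item[(A3)] $b$ is $C^2$ near $\R\times\bar\Theta$, and $\partial_xb$ is bounded on $\R\times\bar\Theta$.
\item[(A4)] $I(\theta_0)=\int_0^1\varphi_t\varphi_t^\top dt$ is positive definite.
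\item[(N1)] For some $H\in(0,1)$ and all $c>0$, the processes $(Z_{ct})_{t\ge0}$ and $(c^HZ_t)_{t\ge0}$ have the same law.
\item[(N2)] For some $a,\gamma\in(0,1]$ and $C>0$, we have $E\,\omega(t,h)^a\le Ch^\gamma$ for all $t,h\in[0,1]$.
\item[(N3)] $E\bigl|\log|Z_1|\bigr|<\infty$.
\end{itemize}
Under (N1) and stationarity of increments, (N2) amounts to $E\|Z\|_\infty^a<\infty$ for some $a>0$. The class contains fractional Brownian motions, strictly stable L\'evy processes of order in $(1,2)$, and all Hermite processes. For the last, (N3) follows from the small ball inequality of Carbery and Wright \cite{CW}.

We first describe the limit. Let $\mathbb D_l=\{i2^{-l}:1\le i\le2^l\}$, and set
\[
\nu=\sum_{l\ge0}2^{-2l-1}\sum_{t\in\mathbb D_l}\delta_t,\qquad \mathcal E=L^2(\nu).
\]
The norm of $\mathcal E$ is written $\|\cdot\|$. For $\Psi\in\mathcal E^d$ with linearly independent components, define
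\[
L_\Psi z=\Bigl(\int\Psi\Psi^\top d\nu\Bigr)^{-1}\int\Psi z\,d\nu,\qquad N_\Psi z=z-\Psi^\top L_\Psi z,
\]
and put $L=L_\Phi$, $N=N_\Phi$. To first order, changing $\theta_0$ to $\theta_0+\eps u$ replaces $Z$ by $Z+\Phi^\top u$. This adds $u$ to $LZ$ and leaves $NZ$ unchanged. By right continuity, $NZ\in\mathcal E$ determines the whole path $Z-\Phi^\top LZ$ on $[0,1]$. Let $\pi$ be the conditional law of $LZ$ given $NZ$, and let $\Pi_Z$ be the image of $\pi$ under $w\mapsto LZ-w$. This is Pitman's posterior distribution in the location model $Z+\Phi^\top u$, centred at the true value. If $E|Z_1|<\infty$, then $LZ$ is integrable by (N1), and the mean of $\Pi_Z$ is the error of Pitman's estimator:
\begin{equation}\label{zeta}
\zeta=LZ-E[LZ\mid NZ].
\end{equation}

Our estimator is built in three steps.

\emph{Step 1: a preliminary fit.} As in \cite{GS,GLV}, we use the deterministic flow to avoid the bias of the Euler scheme. Put
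\[
Y_t(\vt)=\sum_{0\le k<\lfloor nt\rfloor}\bigl\{X_{t_{k+1}}-\xi_{1/n}(X_{t_k},\vt)\bigr\}.
\]
Let $\tilde\theta$ be a measurable minimizer of $\|Y(\vt)\|$ over $\bar\Theta$. Let $V$ be uniform on $[1,2]$ and independent of $Z$. Define
\[
\hat\eps=\|Y(\tilde\theta)\|,\qquad \hat y=\frac{Y(\tilde\theta)}{V\hat\eps},\qquad \hat\Phi_t=\int_0^t\partial_\theta b\bigl(\xi_s(x_0,\tilde\theta),\tilde\theta\bigr)ds,
\]
with $\hat y=0$ if $\hat\eps=0$.

\emph{Step 2: a search through the scales.} For $l\ge1$ put $m_l=2^{8^l}$, $J_l=2^{m_l}$ and
\[
q_l(x)=\operatorname{sgn}(x)\min\bigl(2^{-l}\lfloor2^l|x|\rfloor,\ l\bigr),\qquad Q_l(z)=\bigl(q_l(z_t)\bigr)_{t\in\mathbb D_l}.
\]
Given $y\in\mathcal E$ and $\Psi\in\mathcal E^d$, form
\begin{equation}\label{zoom}
\hat H=-J_l^{-1}\log_2|y(2^{-J_l})|,\qquad y_i=2^{im_l\hat H}\,y(2^{-im_l}\,\cdot)\quad(1\le i\le m_l).
\end{equation}
Take the first $i$ with $Q_l(N_\Psi y_i)=Q_l(y)$, and set $O_l(y,\Psi)=L_\Psi y_i$. If there is no such $i$, or if an operation is undefined, set $O_l(y,\Psi)=0$. Thus we look for a magnified piece of the path whose residual resembles that of the whole path, and we record the error made by the linear fit on that piece.

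\emph{Step 3: averaging.} Let $l_1=1$ and $l_{k+1}=7J_{l_k}$. Let $K$ be the largest $k\ge1$ with $l_{k+1}^2\le\log(n\wedge\hat\eps^{-1})$, or $K=1$ if there is none. Write $[w]_k$ for the projection of $w\in\R^d$ onto the ball $\{|w|\le k^{1/4}\}$. We set
\begin{equation}\label{est}
\vt_k=\tilde\theta-V\hat\eps\,\bigl[O_{l_k}(\hat y,\hat\Phi)\bigr]_k,\qquad
\hat\Pi=\frac1K\sum_{k=1}^K\delta_{\vt_k},\qquad \hat\theta=\frac1K\sum_{k=1}^K\vt_k .
\end{equation}
These are functions of $b$, the sample and $V$ only.

To discuss optimality we embed \eqref{sde} in a local family. Let $\mathcal B_\eps$ be the set of continuous functions $\beta(t,x)$ that are Lipschitz in $x$, uniformly in $t$, and satisfy $|\beta|\le\eps^{3/2}$. For $u\in\R^d$ and $\beta\in\mathcal B_\eps$, consider
\begin{equation}\label{local}
X_t=x_0+\int_0^t\{b(X_s,\theta)+\beta(s,X_s)\}\,ds+\eps Z_t,\qquad\theta=\theta_0+\eps u .
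\end{equation}
Equation \eqref{sde} is the case $u=0$, $\beta=0$.

\begin{thm}\label{T1}
Assume (A1)--(A4) and (N1)--(N3). Almost surely, as $n\to\infty$ and $\eps\downarrow0$ in any manner, the following hold.
\begin{itemize}
\item[(1)] The image of $\hat\Pi$ under $\vt\mapsto\eps^{-1}(\vt-\theta)$ converges to $\Pi_Z$ in the bounded Lipschitz metric.
\item[(2)] If $E|Z_1|<\infty$, then $\eps^{-1}(\hat\theta-\theta)\to\zeta$.
\end{itemize}
For every $A>0$, both limits are uniform over $|u|\le A$ and $\beta\in\mathcal B_\eps$.
\end{thm}

For $e\in\R^d$ and a family of estimators $\check\theta$, define the local minimax risk
\begin{equation}\label{risk}
\mathcal R_e(\check\theta)=\lim_{c\to\infty}\lim_{A\to\infty}\liminf_{n\to\infty,\,\eps\downarrow0}\ \sup_{|u|\le A,\ \beta\in\mathcal B_\eps}E\Bigl[\bigl(\eps^{-1}e^\top(\check\theta-\theta)\bigr)^2\wedge c\Bigr].
\end{equation}

\begin{thm}\label{T2}
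Assume (A1)--(A4), (N1)--(N3) and $E|Z_1|<\infty$. Let $\check\theta$ be any family of possibly randomized estimators, which may use $\eps$, the law of $Z$ and the whole path $(X_t)_{0\le t\le1}$.
\begin{itemize}
\item[(1)] For every $e\in\R^d$ we have $\mathcal R_e(\check\theta)\ge E(e^\top\zeta)^2=\mathcal R_e(\hat\theta)$. For $\hat\theta$, the lower limit in \eqref{risk} is a limit.
\item[(2)] Suppose that $Z=SW^H+Z'$, where $S>0$ and $(S,Z')$ is independent of the fractional Brownian motion $W^H$. If $H>\frac12$, suppose also that $Z'$ is H\"older continuous of some order greater than $H-\frac12$. Then (1) remains true when only $\beta=0$ is allowed in \eqref{risk}.
\end{itemize}
\end{thm}

Let $\Gamma_H$ be the Gram matrix of the components of $\Phi$ in the Cameron--Martin space of $(W^H_t)_{0\le t\le1}$, where $E(W_1^H)^2=1$. It is the limiting Fisher information under fractional Brownian noise (compare \cite{NS}). A process satisfying (N1), with stationary increments and $EZ_1^2=1$, has the same second moments as $W^H$. Linear estimators therefore have the same quadratic risk for all these noises.

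\begin{thm}\label{T3}
Assume (A1)--(A4) and (N1). Suppose that $Z$ has stationary increments and $EZ_1^2=1$, and put $\Sigma=E\zeta\zeta^\top$. Then $\Sigma\le\Gamma_H^{-1}$, and the following hold.
\begin{itemize}
\item[(1)] If $Z$ has the law of $SW^H$ for a random variable $S\ge0$ independent of $W^H$, then $\Sigma=\Gamma_H^{-1}$.
\item[(2)] If $Z$ is not of this form and $\varphi$ is real analytic on $[0,1]$, then $\Gamma_H^{-1}-\Sigma$ is positive definite.
\end{itemize}
\end{thm}

The function $\varphi$ is analytic whenever $b$ is.

\begin{remark}
Theorem \ref{T1} also gives confidence intervals. Suppose that $e^\top w$ almost surely has no atoms under $\pi(dw)$. Then $\hat\Pi\{\vt:e^\top\vt\le e^\top\theta\}$ converges almost surely to $\pi\{w:e^\top w\ge e^\top LZ\}$. Conditionally on $NZ$, this limit is uniform on $[0,1]$.
\end{remark}

\begin{remark}
For general noise the perturbations $\beta$ cannot be omitted from Theorem \ref{T2}(1). Let $Z$ interpolate a Brownian motion linearly between the times $2^{U+j}$, $j\in\mathbb Z$, where $U$ is independent and uniform on $[0,1]$. Take $b(x,\vt)=\vt(1+x)$ and $x_0=\theta_0=0$, so that $\Phi_t=t$. Given $U$, the noise is Gaussian and $\Phi$ lies in its Cameron--Martin space, so $E\zeta^2>0$. Yet for $\beta=0$ we have $\ddot X=\theta\dot X$ and $\dot X\ne0$ between the nodes, so the path determines $\theta$ exactly.
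\end{remark}

\section{Proof}

\subsection{Auxiliary results}
We begin with the recurrence lemma of Kac \cite{Kac}. We include its short proof, since we assume neither invertibility nor ergodicity.

\begin{lem}\label{kac}
Let $U$ be a measure preserving map of a probability space with measure $\mu$, and let $Q$ be a measurable map with at most $p$ values. Put $\tau(z)=\min\{i\ge1:Q(U^iz)=Q(z)\}$. Then $\int\tau\,d\mu\le p$, and $U^{\tau(z)}z$ and $z$ have the same conditional law given $Q(z)$.
\end{lem}
\begin{proof}
Let $A$ be a level set of $Q$. Put $p_0=1$ and $p_j=\mu(z,Uz,\dots,U^{j-1}z\notin A)$. Invariance gives $\mu(A\cap\{\tau\ge j\})=p_{j-1}-p_j$, so $\int_A\tau\,d\mu\le1$. For $B\subset A$, split $\{U^jz\in B\}$ according to the last visit to $A$ before time $j$. This gives
\[
0\le\mu(B)-\mu(z\in A,\ \tau\le j,\ U^\tau z\in B)\le p_j-p_{j+1}\to0 .\qedhere
\]
\end{proof}

We also use Hunt's lemma (see Durrett \cite{Dur}, Section 4.6). It states that if $\mathcal F_k\uparrow\mathcal F_\infty$, $U_k\to U$ a.s.\ and $E\sup_k|U_k|<\infty$, then $E[U_k|\mathcal F_k]\to E[U|\mathcal F_\infty]$ a.s.

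Next, write $W^H_t=\int_0^tK_H(t,s)\,dW_s$, where $W$ is a Brownian motion generating the same filtration. The following estimate is in Nualart and Ouknine \cite{NO}.

\begin{lem}\label{cm}
Let $\|\cdot\|_*$ be the supremum norm if $H\le\frac12$, and a full H\"older norm of order greater than $H-\frac12$ if $H>\frac12$. If $\|\rho\|_*<\infty$, then $\int_0^t\rho_s\,ds=\int_0^tK_H(t,s)h_s\,ds$ on $[0,1]$, where $h_s$ depends only on $\rho|_{[0,s]}$ and $\|h\|_{L^2[0,1]}\le C\|\rho\|_*$.
\end{lem}

Since $\varphi$ is Lipschitz, $\Gamma_H$ is well defined. It is positive definite by (A4).

Finally, let $(Z_t)_{t\in\R}$ be any process with the second moments of two-sided fractional Brownian motion. Put
\[
\hat f(\lambda)=\int e^{i\lambda s}f(s)\,ds,\qquad \mu_H(d\lambda)=c_H|\lambda|^{1-2H}d\lambda,\qquad 2\pi c_H=\Gamma(2H+1)\sin\pi H .
\]
There is an isometry $\mathcal I$ from $L^2(\mu_H)$ onto the closed complex span of $Z$, with $\mathcal I\bigl((e^{i\lambda t}-1)/(i\lambda)\bigr)=Z_t$. Using principal powers, define
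\begin{equation}\label{innov}
M(f)=(2\pi c_H)^{-1/2}\,\mathcal I\bigl(\hat f(\lambda)(i\lambda)^{H-1/2}\bigr).
\end{equation}
This is an isometry from $L^2(\R)$ onto the same space, and $M(f)$ is real for real $f$. It is the white noise of the Mandelbrot--Van Ness representation, which is causally invertible: if $f$ vanishes on $(t,\infty)$, then $M(f)$ lies in the closed span of the increments of $Z$ on $(-\infty,t]$ (see Pipiras and Taqqu \cite{PT}). These facts concern second moments only, so they do not require $Z$ to be Gaussian. Let $\mathcal L$ be the closed real span of $(Z_t)_{0\le t\le1}$.

We need the following asymptotic formula (see Erd\'elyi \cite{Erd}, Section 2.8). Let $g(s)=s^{\alpha'}(1-s)^\alpha p_0(s)1_{(0,1)}(s)$, where $\alpha,\alpha'>-1$ and $p_0\in C^\infty[0,1]$. Then, as $|\lambda|\to\infty$,
\begin{equation}\label{erd}
\hat g(\lambda)=p_0(1)\Gamma(\alpha+1)\,e^{i\lambda}(i\lambda)^{-\alpha-1}+p_0(0)\Gamma(\alpha'+1)(-i\lambda)^{-\alpha'-1}+o\bigl(|\lambda|^{-(\alpha\wedge\alpha')-1}\bigr).
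\end{equation}

\begin{lem}\label{weight}
Let $f$ be real analytic on $[0,1]$. There is a real analytic function $p$ on $[0,1]$ such that
\[
g(s)=\bigl(s(1-s)\bigr)^{1/2-H}p(s)\,1_{(0,1)}(s)
\]
satisfies $\mathcal I(\hat g)\in\mathcal L$ and $E[\mathcal I(\hat g)Z_t]=\int_0^tf(s)\,ds$ for $0\le t\le1$.
\end{lem}
\begin{proof}
Let $\Lambda$ be the Fourier multiplier $|\lambda|^{1-2H}$, and let $C_j(s)$ be the Gegenbauer polynomial of degree $j$ and index $1-H$, evaluated at $2s-1$. On $(0,1)$ we have
\[
\Lambda\Bigl[\bigl(s(1-s)\bigr)^{1/2-H}C_j\,1_{(0,1)}\Bigr]=\frac{\Gamma(j+2-2H)}{j!}\,C_j .
\]
See P\'olya and Szeg\H{o} \cite{PS} for $H>\frac12$ and Acosta \emph{et al.}\ \cite{ABBM} for $H<\frac12$. The case $H=\frac12$ is trivial. A function is analytic on $[0,1]$ exactly when its Gegenbauer coefficients decay geometrically (see Szeg\H{o} \cite{Sze}, Theorem 9.1.1). The eigenvalues above are of order $j^{1-2H}$. Dividing the coefficients of $f$ by $2\pi c_H$ times these eigenvalues therefore gives an analytic $p$. The series for $g$ converges in $L^1$, so $2\pi c_H\Lambda g=f$ on $(0,1)$ in the sense of distributions.

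By \eqref{erd}, $\hat g\in L^2(\mu_H)$. By contracting its support and mollifying, we can approximate $g$ in this norm by functions $g_0\in C_c^\infty(0,1)$. For these, $\mathcal I(\hat g_0)=-\int g_0'(t)Z_t\,dt\in\mathcal L$. Hence $\mathcal I(\hat g)\in\mathcal L$. The function $t\mapsto E[\mathcal I(\hat g)Z_t]$ is continuous, vanishes at $0$, and has distributional derivative $2\pi c_H\Lambda g$. This proves the last assertion.
\end{proof}

\subsection{Proof of the almost sure convergence}
The assumptions of Theorem \ref{T1} are in force in this subsection. Put $\eta_l=2^{-3J_l}$. The probabilistic part of the proof is the following statement, which does not involve $n$ or $\eps$.

\begin{prop}\label{P}
For almost every path $Z$ and Lebesgue almost every $v>0$, there are vectors $O_k^*\in\R^d$ and an integer $k_0$ with the following properties.
\begin{itemize}
\item[(1)] If $k\ge k_0$, $\|y-NZ/v\|\le\eta_{l_k}$ and $\|\Psi-\Phi\|\le\eta_{l_k}$, then $|O_{l_k}(y,\Psi)-O_k^*|\le1/m_{l_k}$.
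\item[(2)] As $j\to\infty$, the empirical law of $v[O_1^*]_1,\dots,v[O_j^*]_j$ converges weakly to $\pi$. If $E|Z_1|<\infty$, its mean converges to $E[LZ|NZ]$.
\end{itemize}
\end{prop}

We first show that Step 1 supplies admissible inputs.

\begin{lem}\label{prelim}
Fix $A>0$ and put $r=\eps^{1/4}+n^{-\gamma/8}$. Almost surely $\|NZ\|>0$, and as $n\to\infty$, $\eps\downarrow0$,
\[
|\eps^{-1}(\tilde\theta-\theta)-LZ|+\|\eps^{-1}Y(\tilde\theta)-NZ\|+\|\hat\Phi-\Phi\|=O(r),
\]
uniformly over $|u|\le A$ and $\beta\in\mathcal B_\eps$.
\end{lem}
\begin{proof}
If $NZ=0$, then $2^{jH}Z_{2^{-j}}=O(2^{-j(1-H)})\to0$. Each variable $2^{jH}Z_{2^{-j}}$ has the law of $Z_1$, which has no atom at $0$ by (N3). Fatou's lemma gives $P(NZ=0)=0$.

In the rest of the proof, constants may depend on $A$ and on the path $Z$. Gronwall's inequality gives $\|X-x\|_\infty\le C\eps$. For $s\in[t_k,t_{k+1}]$, let
\[
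R_s=X_s-\xi_{s-t_k}(X_{t_k},\theta)-\eps(Z_s-Z_{t_k}).
\]
By (A3), $|R_s|\le C\int_{t_k}^s\{|R_{s'}|+\eps\,\omega(s',1/n)\}\,ds'+\eps^{3/2}/n$. Applying Gronwall's inequality again and summing over $k$, we get
\[
|\eps^{-1}Y_t(\theta)-Z_t|\le\omega(t,1/n)+C\int_0^1\omega(s,1/n)\,ds+C\eps^{1/2}.
\]
By (N2), the Borel--Cantelli lemma along $h=2^{-j}$, and monotonicity in $h$, we have
$\int\omega(t,h)^a\{\nu(dt)+dt\}=O(h^{\gamma/2})$ almost surely. Since $\omega\le2\|Z\|_\infty$, it follows that
\begin{equation}\label{Ytrue}
\|\eps^{-1}Y(\theta)-Z\|=O(r^2).
\end{equation}

Put $G_t(\vt)=\int_0^tb(x_s,\vt)\,ds$. The variational equation gives $\partial_\vt\xi_{1/n}(x,\vt)=n^{-1}\partial_\theta b(x,\vt)+O(n^{-2})$ on compact sets. Hence $\partial_\vt(Y_t+G_t)=O(\eps+n^{-1})$, uniformly in $t$ and $\vt$. By convexity,
\begin{equation}\label{Ydiff}
\|Y(\vt)-Y(\theta)+G(\vt)-G(\theta)\|\le C(\eps+n^{-1})|\vt-\theta|\qquad(\vt\in\bar\Theta).
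\end{equation}
There is $c_0>0$ with $\|G(\vt)-G(\theta_0)\|\ge c_0|\vt-\theta_0|$ on $\bar\Theta$. Indeed, $\nu$ has full support, so this follows from (A4) near $\theta_0$, and from (A2) and compactness elsewhere. Since $\|Y(\tilde\theta)\|\le\|Y(\theta)\|\le C\eps$, inequality \eqref{Ydiff} shows that $\tilde w=\eps^{-1}(\tilde\theta-\theta)$ stays bounded. In particular $\|\hat\Phi-\Phi\|=O(\eps)$.

For bounded $w$, \eqref{Ytrue}, \eqref{Ydiff} and Taylor's formula give
\[
\eps^{-1}Y(\theta+\eps w)=Z-\Phi^\top w+O(r^2)\quad\text{in }\mathcal E .
\]
Comparing $w=\tilde w$ with $w=LZ$, we find $\|Z-\Phi^\top\tilde w\|\le\|NZ\|+O(r^2)$. By Pythagoras' theorem, $\|\Phi^\top(\tilde w-LZ)\|^2=O(r^2)$. The remaining two estimates follow.
\end{proof}

To prove Proposition \ref{P}, fix $R>1$ and let $v$ be independent of $Z$, with $\log v$ uniform on $[-\log R,\log R]$. By Fubini's theorem, it suffices to prove the conclusions almost surely for each such $R$. Put $z=Z/v$ and $Ty=2^Hy(\cdot/2)$. Given $v$, the map $T$ preserves the law of $z$. From the definition of $\nu$,
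\begin{equation}\label{norms}
\|Ty\|\le4\|y\|,\qquad |y(t)|\le2^{l+1}\|y\|\quad(t\in\mathbb D_l),\qquad\nu(\mathbb D_l^c)\le2^{-l}.
\end{equation}
Define the exact recurrence times and the exact outputs by
\[
\tau_l=\min\{i\ge1:Q_l(NT^{im_l}z)=Q_l(Nz)\},\qquad O_k^*=LT^{\tau_lm_l}z\quad\text{with }l=l_k .
\]
Write $m=m_l$ and $J=J_l$, and let $\Omega_l$ be the event on which
\begin{itemize}
\item[(i)] $\tau_l\le m$;
\item[(ii)] $\|T^{im}Z\|_\infty\le m^{2/a}$ for $0\le i\le m$;
\item[(iii)] $2^{-l}\le|(T^JZ)(1)|\le2^l$;
\item[(iv)] for $0\le i\le m$ and $t\in\mathbb D_l$, the number $(NT^{im}z)(t)$ is at distance more than $m^{-2}$ from every discontinuity of $q_l$.
\end{itemize}

\begin{lem}\label{stable}
We have $P(\Omega_l^c)\le C/l$. Moreover, for all $l$ beyond a nonrandom bound, the following holds on $\Omega_l$. If $\|y-Nz\|\le\eta_l$ and $\|\Psi-\Phi\|\le\eta_l$, then
\[
|O_l(y,\Psi)-LT^{\tau_lm}z|\le1/m .
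\]
\end{lem}
\begin{proof}
Here constants are nonrandom. The map $Q_l$ has at most $2^{(2l+1)2^l}\le2^{-l}m$ values. By Lemma \ref{kac}, (i) fails with probability at most $2^{-l}$. Since $E\|Z\|_\infty^a<\infty$ by (N2), (ii) fails with probability at most $C/m$. By (N3), (iii) fails with probability at most $C/l$. The function $q_l$ has $2l2^l$ discontinuities, each of modulus at least $2^{-l}$. For fixed $x$, the number $x/v$ is within $m^{-2}$ of a given discontinuity only if $\log v$ lies in an interval of length $C2^lm^{-2}$. Conditioning on $Z$, we see that (iv) fails with probability at most $Cl8^l/m$. This proves the first claim.

Now work on $\Omega_l$. Since $Nz=z-\Phi^\top Lz$ and $|\Phi_t|\le Ct$, (ii) and \eqref{norms} give, for $m\le j\le J$,
\begin{equation}\label{fade}
\|T^jy-T^jz\|\le Cm^{2/a}2^{-j(1-H)}+4^j\eta_l\le Cm^{2/a}2^{-m(1-H)} .
\end{equation}
By \eqref{zoom}, $J(H-\hat H)=\log_2|(T^Jy)(1)|$. Thus (iii) and \eqref{fade} imply $|\hat H-H|\le2l/J$ for large $l$. We have $y_i=2^{im(\hat H-H)}T^{im}y$ and $m\le im\le m^2\le J$. The scalar factor is $1+O(lm^22^{-m})$. By (ii) and \eqref{fade}, for large $l$,
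\[
\|y_i-T^{im}z\|\le2^{-m(1-H)/2}\qquad(1\le i\le m).
\]
The operators $L_\Psi$ and $N_\Psi$ are Lipschitz functions of $\Psi$ near $\Phi$. Therefore
\begin{equation}\label{close}
\|N_\Psi y_i-NT^{im}z\|+|L_\Psi y_i-LT^{im}z|\le C2^{-m(1-H)/2}.
\end{equation}
For large $l$, both this bound and $\eta_l$ are less than $2^{-l-1}m^{-2}$. By \eqref{norms} and (iv), $Q_l(y)=Q_l(Nz)$ and $Q_l(N_\Psi y_i)=Q_l(NT^{im}z)$ for $1\le i\le m$. By (i), the search in Step 2 stops exactly at $i=\tau_l$, and \eqref{close} gives the assertion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P}]
Since $\sum_k1/l_k<\infty$, part (1) follows from Lemma \ref{stable} and the Borel--Cantelli lemma.

For (2), let $\mathcal F_k=\sigma(v,Q_{l_k}(Nz))$. These $\sigma$-fields increase to $\sigma(v,NZ)$. Let $y^{(k)}$ equal $q_{l_{k+1}}((Nz)(t))$ for $t\in\mathbb D_{l_{k+1}}$, and $0$ elsewhere. Then $O_k'=O_{l_k}(y^{(k)},\Phi)$ is $\mathcal F_{k+1}$-measurable. For large $k$, on $\Omega_{l_k}$ we have $\|Nz\|_\infty\le Cm_{l_k}^{2/a}\le l_{k+1}$, and so
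\[
\|y^{(k)}-Nz\|\le2^{-l_{k+1}}+Cm_{l_k}^{2/a}\,2^{-l_{k+1}/2}\le\eta_{l_k}.
\]
By Lemma \ref{stable}, $|O_k'-O_k^*|\le1/m_{l_k}$ on this event.

Let $f$ be a $1$-Lipschitz function bounded by $1$ or, if $E|Z_1|<\infty$, a coordinate function. The function $f_k(w)=f([w]_k)$ is $1$-Lipschitz and bounded by $k^{1/4}$. For large $k$,
\[
E|f_k(O_k')-f_k(O_k^*)|\le1/m_{l_k}+Ck^{1/4}/l_k,
\]
which is summable. Hence $f_k(O_k')-f_k(O_k^*)$ and its conditional expectation given $\mathcal F_k$ both tend to $0$ almost surely. The martingale differences $f_k(O_k')-E[f_k(O_k')|\mathcal F_k]$ are bounded by $2k^{1/4}$, so their averages tend to $0$ almost surely. Finally, apply Lemma \ref{kac} conditionally on $v$, and then Hunt's lemma:
\[
E[f_k(O_k^*)\mid\mathcal F_k]=E[f_k(Lz)\mid\mathcal F_k]\longrightarrow\int f(w/v)\,\pi(dw)\quad\text{a.s.}
\]
Together these facts give $j^{-1}\sum_{k\le j}f([O_k^*]_k)\to\int f(w/v)\,\pi(dw)$ almost surely. A countable convergence determining family of bounded functions $f$ yields the weak convergence. The coordinate functions yield the convergence of the means.
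\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Given $Z$, the variable $v=V\|NZ\|$ has a density. So the conclusions of Proposition \ref{P} hold almost surely for this $v$. All estimates below are uniform over $|u|\le A$ and $\beta\in\mathcal B_\eps$. By Lemma \ref{prelim},
\[
V\hat\eps/\eps\to v,\qquad K\to\infty,\qquad\|\hat y-NZ/v\|+\|\hat\Phi-\Phi\|=O(r).
\]
Put $n'=n\wedge\hat\eps^{-1}$. Then $r=O(n'^{-\gamma/8})$, whereas eventually $\eta_{l_K}\ge2^{-l_{K+1}}\ge2^{-\sqrt{\log n'}}$. Hence Proposition \ref{P}(1) eventually applies to $(\hat y,\hat\Phi)$ for all $k_0\le k\le K$ at once. The terms with $k<k_0$ are bounded because of the truncation. It follows that
\[
\frac1K\sum_{k=1}^K\bigl|[O_{l_k}(\hat y,\hat\Phi)]_k-[O_k^*]_k\bigr|\to0 .
\]
By \eqref{est},
\[
\eps^{-1}(\vt_k-\theta)=\eps^{-1}(\tilde\theta-\theta)-(V\hat\eps/\eps)\,[O_{l_k}(\hat y,\hat\Phi)]_k ,
\]
and the first term tends to $LZ$. Both assertions now follow from Proposition \ref{P}(2).
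\end{proof}

\subsection{Proof of the minimax bound}
\begin{proof}[Proof of Theorem \ref{T2}]
By Theorem \ref{T1}(2) and bounded convergence, the supremum in \eqref{risk} for $\hat\theta$ converges to $E[(e^\top\zeta)^2\wedge c]$. This is so whether or not $\beta$ is restricted to $0$. Hence $\mathcal R_e(\hat\theta)=E(e^\top\zeta)^2$.

For the lower bound, let $\bar X$ solve
\begin{equation}\label{surr}
\bar X_t=x_0+\int_0^tb(\bar X_s,\theta_0)\,ds+\eps(Z_t+\Phi_t^\top u).
\end{equation}
We show that, for a suitable $\beta$, the total variation distance between the laws of $X$ and $\bar X$ tends to $0$, uniformly over $|u|\le A$.

In case (1), let $\beta(t,x)$ be the truncation to $[-\eps^{3/2},\eps^{3/2}]$ of
$b(x,\theta_0)+\eps\varphi_t^\top u-b(x,\theta_0+\eps u)$. Then $\beta\in\mathcal B_\eps$. On the event $\{\|Z\|_\infty\le\eps^{-1/4}\}$ we have $\|\bar X-x\|_\infty\le C\eps^{3/4}$. The untruncated expression is then $O(\eps^{7/4})$ along $\bar X$. So for small $\eps$ we have $X=\bar X$ on this event, whose probability tends to $1$.

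In case (2), take $\beta=0$. Then $X$ solves \eqref{surr} with $Z$ replaced by $Z+\int_0^\cdot\rho_s\,ds$, where
\[
\rho_t=u^\top\int_0^1\{\partial_\theta b(X_t,\theta_0+s\eps u)-\varphi_t\}\,ds .
\]
Almost surely $\|\rho\|_\infty\to0$. If $H>\frac12$, then $\rho$ also stays bounded in a H\"older norm of order greater than $H-\frac12$. By interpolation, $\|\rho\|_*\to0$ for a norm as in Lemma \ref{cm}, uniformly over $|u|\le A$. Given $(S,Z')$, adding $\int_0^\cdot\rho_s\,ds$ to $Z$ therefore amounts to adding an adapted drift $\int_0^\cdot h_s\,ds$ to $W$, with $\int_0^1h_s^2\,ds\to0$ almost surely. Stop this drift when $\int h^2$ reaches $\delta$. By Girsanov's theorem and Pinsker's inequality, the total variation distance is at most $P(\int_0^1h^2>\delta)+\sqrt\delta$. This proves the claim.

The loss $\ell(x)=x^2\wedge c$ is bounded, so we may now assume that $\bar X$ is observed. We may also fix the value of any independent randomization. Then $\eps^{-1}e^\top(\check\theta-\theta_0)=\psi(NZ,LZ+u)$ for a measurable $\psi$ that does not depend on $u$. We average over $u$, following Girshick and Savage \cite{GiS}. Put
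\[
r_c=E\Bigl[\inf_{x\in\R}\int\ell(e^\top w-x)\,\pi(dw)\Bigr].
\]
Let $B_A$ be the ball of radius $A>1$. Substitute $u'=LZ+u$, and keep only the region where $|LZ|\le\sqrt A$ and $|u'|\le A-\sqrt A$. This gives
\begin{align*}
&\frac1{|B_A|}\int_{B_A}E\,\ell\bigl(\psi(NZ,LZ+u)-e^\top u\bigr)\,du\\
&\qquad\ge\frac1{|B_A|}\int_{B_{A-\sqrt A}}E\Bigl[\ell\bigl(e^\top LZ+\psi(NZ,u')-e^\top u'\bigr);\ |LZ|\le\sqrt A\Bigr]du'\\
&\qquad\ge(1-A^{-1/2})^d\bigl\{r_c-cP(|LZ|>\sqrt A)\bigr\}.
\end{align*}
Thus $\mathcal R_e(\check\theta)\ge\lim_{c\to\infty}r_c$. For fixed $\pi$, choose approximate minimizers $x_c$ in the definition of $r_c$, and a subsequence along which they converge in $[-\infty,\infty]$. By Fatou's lemma, the limit of the infima is at least the variance of $e^\top w$ under $\pi$. Monotone convergence gives $\lim_cr_c\ge E(e^\top\zeta)^2$.
\end{proof}

\subsection{Proof of the characterization}
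We now work under the assumptions of Theorem \ref{T3}. By the definition of the Cameron--Martin space, there is $\Xi\in\mathcal L^d$ with
\[
E[\Xi Z_t]=\Phi_t\quad(0\le t\le1),\qquad E\,\Xi\Xi^\top=\Gamma_H .
\]

\begin{lem}\label{gap}
Put $\bar\Xi=E[\Xi|NZ]$. Then $\zeta=\Gamma_H^{-1}(\Xi-\bar\Xi)$ and
\[
\Gamma_H^{-1}-\Sigma=\Gamma_H^{-1}\,E[\bar\Xi\bar\Xi^\top]\,\Gamma_H^{-1}.
\]
\end{lem}
\begin{proof}
The matrix $E[\Xi(LZ)^\top]$ is the identity, and hence $E[\Xi\,(NZ)(t)]=0$. Every $U\in\mathcal L$ can be written as $U_0+w^\top LZ$, with $U_0$ in the closed span of $NZ$, and then $w=E[\Xi U]$. The components of $LZ-\Gamma_H^{-1}\Xi$ are orthogonal to $\Xi$. They therefore lie in the closed span of $NZ$ and are $\sigma(NZ)$-measurable. Both formulas now follow from \eqref{zeta}.
\end{proof}

This proves $\Sigma\le\Gamma_H^{-1}$. If $Z=SW^H$, then $\Xi=S\Xi'$, where $\Xi'$ is centred, Gaussian and independent of $(S,NW^H)$. Hence $\bar\Xi=0$, which proves Theorem \ref{T3}(1). Part (2) follows from Lemma \ref{gap} and the next proposition.

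\begin{prop}\label{rigid}
Suppose that $\varphi$ is real analytic on $[0,1]$ and that $E[w^\top\Xi|NZ]=0$ for some $w\ne0$. Then $Z$ has the law of $SW^H$ for some $S\ge0$ independent of $W^H$.
\end{prop}
\begin{proof}
Since the increments are stationary, the finite dimensional laws of $Z$ extend to those of a self-similar process on $\R$ with stationary increments and $Z_0=0$. For $t\in\R$ and $\delta>0$, put
\[
Z^{t,\delta}_s=\delta^{-H}(Z_{t+\delta s}-Z_t)\qquad(s\in\R).
\]
This process has the same law and the same closed linear span as $Z$. When $Z$ is replaced by $Z^{t,\delta}$,
\begin{equation}\label{rule}
\mathcal I(\psi)\ \text{ becomes }\ \mathcal I\bigl(\delta^{1-H}e^{i\lambda t}\psi(\delta\lambda)\bigr),\qquad
M(f)\ \text{ becomes }\ \delta^{-1/2}M\bigl(f((\cdot-t)/\delta)\bigr).
\end{equation}
It suffices to check the first rule for $\psi=(e^{i\lambda s}-1)/(i\lambda)$, and the second follows from \eqref{innov}.

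Apply Lemma \ref{weight} to $w^\top\varphi$. An element of $\mathcal L$ is determined by its inner products with the $Z_t$, so
\[
\Xi_0:=w^\top\Xi=\mathcal I(\hat g),\qquad g(s)=\bigl(s(1-s)\bigr)^{1/2-H}p(s)\,1_{(0,1)}(s).
\]
The function $p$ is analytic and, by (A4), not identically zero. Let $k$ and $k'$ be its finite orders of vanishing at $1$ and at $0$.

\emph{Step 1: local functionals are almost orthogonal to $\Xi_0$.} Call a finite sum $\sum_jc_jz_{s_j}$ a contrast of order $q$ if it vanishes whenever $z$ is a polynomial of degree at most $q$. Let $F(z)$ be a bounded Lipschitz function of finitely many contrasts of order $q$. We claim that
\begin{equation}\label{star}
\bigl|E[\Xi_0F(Z^{t,\delta})]\bigr|\le C_F\,\delta^{q+1-H}
\end{equation}
whenever all the times $t+\delta s_j$ involved lie in $[0,1]$. To see this, replace $Z$ by $NZ=Z-\Phi^\top LZ$ inside $F$. The expectation becomes $0$, by hypothesis. By Taylor's formula for $\Phi$, the replacement changes each contrast by at most $C\delta^{q+1-H}|LZ|$. Since $\Xi_0$ and $LZ$ are square integrable, \eqref{star} follows.

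From here on we use only \eqref{star} and the form of $g$. Replacing $Z_t$ by $Z_1-Z_{1-t}$ preserves self-similarity, stationarity of increments, \eqref{star} and the desired conclusion. It replaces $g$ by $g(1-\cdot)$. We may therefore assume $k\le k'$. Put $\alpha=k+\frac12-H$. By \eqref{erd}, there are constants $\kappa\ne0$ and $\kappa'$ such that
\begin{equation}\label{ghat}
\hat g(\lambda)=\kappa\,e^{i\lambda}(i\lambda)^{-\alpha-1}+\kappa'(-i\lambda)^{-\alpha-1}+o(|\lambda|^{-\alpha-1})\qquad(|\lambda|\to\infty).
\end{equation}
Since $\hat g$ is bounded, we also have $|\hat g(\lambda)|\le C|\lambda|^{-\alpha-1}$ for all $\lambda\neq0$.

\emph{Step 2: magnification at the endpoint.} Take $q=k+1$, and let $F$ involve only times $s_j\le0$. Let $\mathcal I(\psi)$ be the orthogonal projection of $F(Z)$ onto the closed span of $Z$. For $s\ge0$, \eqref{rule} and a change of variable give
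\[
A_\delta(s):=E[\Xi_0F(Z^{1-\delta s,\delta})]=\delta^{H-1}\int\hat g(\lambda/\delta)\,e^{-i\lambda/\delta}\,e^{i\lambda s}\,\overline{\psi(\lambda)}\,\mu_H(d\lambda).
\]
By \eqref{star}, $A_\delta(s)=O(\delta^{k+2-H})=o(\delta^{k+1/2})$ for each fixed $s\ge0$. Let $\Delta_h$ be the forward difference in $s$ with step $h>0$. Then
\begin{equation}\label{diff}
\delta^{-k-1/2}\Delta_h^{k+1}A_\delta(s)=\int\delta^{-\alpha-1}\hat g(\lambda/\delta)\,e^{-i\lambda/\delta}\,(e^{i\lambda h}-1)^{k+1}e^{i\lambda s}\,\overline{\psi(\lambda)}\,\mu_H(d\lambda),
\end{equation}
and the left side tends to $0$ as $\delta\downarrow0$. The function $|\lambda|^{-\alpha-1}|e^{i\lambda h}-1|^{k+1}$ belongs to $L^2(\mu_H)$, because its squared norm is
\[
c_H\int\Bigl|\frac{e^{i\lambda h}-1}{\lambda}\Bigr|^{2k+2}d\lambda<\infty .
\]
Its product with $|\psi|$ is therefore $\mu_H$-integrable. Insert \eqref{ghat} into \eqref{diff}. The contribution of the remainder tends to $0$ by dominated convergence. The term with $\kappa'$ retains the factor $e^{-i\lambda/\delta}$, so it tends to $0$ by the Riemann--Lebesgue lemma. The term with $\kappa$ does not depend on $\delta$, and hence
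\[
\int\Bigl(\frac{e^{i\lambda h}-1}{i\lambda}\Bigr)^{k+1}e^{i\lambda s}\,(i\lambda)^{H-1/2}\,\overline{\psi(\lambda)}\,\mu_H(d\lambda)=0 .
\]
Let $\chi_h$ be the $(k+1)$-fold convolution power of $h^{-1}1_{[0,h]}$. By \eqref{innov}, we have shown that
\begin{equation}\label{orth}
E\bigl[M(\chi_h(\cdot-s))\,F(Z)\bigr]=0\qquad(s\ge0,\ h>0).
\end{equation}
There is $f_F\in L^2(\R)$ with $E[M(f)F(Z)]=\int ff_F$ for all $f\in L^2(\R)$. The functions $\chi_h$ form an approximate identity, so \eqref{orth} forces $f_F=0$ almost everywhere on $(0,\infty)$. In particular,
\begin{equation}\label{orth2}
E[M(1_{[0,1]})F(Z)]=0 .
\end{equation}

\emph{Step 3: the innovations form a martingale.} The contrasts of order $q$ at nonpositive times generate $\sigma(Z_s:s\le0)$, up to null sets. Indeed, fix $s<0$, and let $P_R$ be the polynomial of degree at most $q$ that interpolates $Z$ at $0,-R,\dots,-qR$. Then $Z_s-P_R(s)$ is such a contrast. In Lagrange's formula for $P_R(s)$, the coefficient of $Z_{-jR}$ is $O(1/R)$ for $j\ge1$, and $Z_0=0$. Thus $P_R(s)$ has $L^2$ norm $O(R^{H-1})$, which tends to $0$ as $R\to\infty$.

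Consequently, \eqref{orth2} gives $E[M(1_{[0,1]})\mid Z_s,\ s\le0]=0$. By \eqref{rule} and causal invertibility, the variables $U_j=M(1_{[j-1,j]})$ form a stationary martingale difference sequence with $EU_j^2=1$.

\emph{Step 4: identification of the law.} By the ergodic theorem, $S^2=\lim_mm^{-1}\sum_{j=1}^mU_j^2$ exists almost surely. Let $f$ be a real step function with integer breakpoints and compact support in $[0,\infty)$. By \eqref{rule}, for each integer $m\ge1$ the variable $M(f)$ has the law of
\[
m^{-1/2}\sum_{j\ge1}f\Bigl(\frac{j-1/2}{m}\Bigr)U_j .
\]
The largest summand tends to $0$ in $L^2$, since the $U_j$ are identically distributed and square integrable. The sum of the squared summands tends almost surely to $S^2\int f^2$. The filtration does not depend on $m$. Under these conditions the martingale central limit theorem gives a mixed normal limit with variance $S^2\int f^2$ (see Hall and Heyde \cite{HH}, Theorem 3.2). Hence
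\[
Ee^{iM(f)}=E\exp\Bigl(-\frac{S^2}2\int f^2\Bigr).
\]
By \eqref{rule} and approximation, this holds for every real $f\in L^2(\R)$. Every real linear combination $U$ of values of $Z$ is of the form $M(f)$ with $\int f^2=EU^2$. Therefore $Ee^{iU}=E\exp(-\frac12S^2\,EU^2)$. These are the finite dimensional characteristic functions of $SW^H$ with $S$ independent of $W^H$.
\end{proof}

\section{Examples}
The integers $l_k$ grow so fast that $K$ cannot become large at any realistic sample size, so we give exact comparisons in place of simulations. Consider the Ornstein--Uhlenbeck equation used in the experiments of \cite{NNS}:
\[
dX_t=-\theta X_t\,dt+\eps\,dZ_t,\qquad X_0=1,
\]
with $\Theta$ a bounded open interval. Here $\varphi_t=-e^{-\theta_0t}$ is analytic and (A1)--(A4) hold. The estimator $\hat\theta$ is the same in the following three cases.

\emph{Fractional Brownian noise.} If $Z=W^H$, then $\zeta=\Gamma_H^{-1}\Xi$ is normal with variance $\Gamma_H^{-1}$, and $\hat\theta$ is efficient in the unperturbed model by Theorem \ref{T2}(2). The limit of the LSE in \cite{NNS} is $I(\theta_0)^{-1}\int_0^1\varphi\,dW^H$. Its difference from $\zeta$ is orthogonal to $\Xi$, so its variance is strictly larger unless the two coincide. By Lemma \ref{weight}, that would make $e^{-\theta_0s}$ equal to $(s(1-s))^{1/2-H}$ times a function analytic on $[0,1]$. This is impossible for $H\ne\frac12$.

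\emph{A non-Gaussian noise with the same covariance.} Let $H>\frac12$, $0<\sigma<1$ and $Z=\sigma W^H+(1-\sigma^2)^{1/2}R^H$, where $R^H$ is an independent standard Rosenblatt process. Since $EZ_1^3\ne0$, this noise is not an independent random multiple of $W^H$. Theorem \ref{T3} gives the strict inequality in
\[
\sigma^2\Gamma_H^{-1}\le\Sigma<\Gamma_H^{-1}.
\]
The other inequality follows by conditioning on $R^H$ as well as on $NZ$. By Theorem \ref{T2}(2), $\Sigma$ is the exact local minimax risk in the unperturbed model. Thus $\eps$ is still the optimal rate, and $\hat\theta$ attains a constant smaller than that of the best linear unbiased estimator in the limit model.

\emph{Stable noise.} Let $Z$ be a strictly stable L\'evy process of order in $(1,2)$. It is the compensated sum of its jumps, and these are also the jumps of $NZ$. Hence $LZ$ is $\sigma(NZ)$-measurable, $\zeta=0$, and $\hat\theta-\theta_0=o(\eps)$ almost surely. By contrast, when $\eps n\to\infty$ the normalized error of the LSE has a nondegenerate stable limit \cite{LSS}.

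\end{document}
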